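# The Price of Bandit Information in Multiclass Classification, Class by Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification with $K$ labels and $T$ rounds when the learner is told only whether each prediction is correct. Erez, Cohen, Koren, Mansour and Moran (2024) determined, up to logarithmic factors, the minimax regret of the hardest hypothesis class of size $N$. We determine it to the same precision for *every* finite class $\mathcal H$. It is $\widetilde\Theta(\sqrt T+\mathrm{ray}_T(\mathcal H))$, where $\mathrm{ray}_T$ is a new combinatorial parameter. The characterization extends to infinite classes at the cost of a factor of the Littlestone dimension. We also show that the list star number, proposed by Erez et al. for this role, does not control the regret. Finally, we determine the regret of the hardest class of size $N$ up to universal constants, improving both the known upper bound and the known lower bound.

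## 1 Introduction

In online multiclass classification, a learner assigns one of $K$ labels to each of $T$ examples as they arrive. Its *regret* is the number of mistakes it makes beyond those of the best hypothesis in a class $\mathcal H$. Under *bandit feedback* (Kakade et al., 2008), it finds out only whether its own prediction was right.

This is a contextual bandit problem in which exactly one action is rewarded in each round. Erez et al. (2024) asked how much this sparsity helps. They placed the minimax regret over classes of size $N\ge K$ between
$$
\widetilde\Omega\big(\min\{N+\sqrt T,\sqrt{KT}\}\big)
\quad\text{and}\quad
O\big(\min\{N\log(NT)+\sqrt{T\log N},\ \sqrt{KT\log N}\}\big). \tag{1}
$$
To our knowledge, these remain the best bounds in terms of $N$, $K$ and $T$.

Once $N$ exceeds $\sqrt{KT}$, the upper bound in (1) gains nothing from sparsity. The lower bound, however, concerns one specially built class. This leaves a basic question: *which classes pay for bandit information, and how much does each one pay?* We answer it with a packing parameter, the *ray number* $\mathrm{ray}_T(\mathcal H)$, defined in Section 2. We also close the gaps in (1).

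### 1.1 Summary of our contributions

- **A characterization for every class** (Theorems 1 and 3). Every finite class with at least two hypotheses has minimax regret
$$\widetilde\Theta\big(\sqrt T+\mathrm{ray}_T(\mathcal H)\big),$$
where the two bounds differ by a factor $O(\log(NT)\log^2T)$. For any class of Littlestone dimension $d\le T$, the regret lies between $\Omega(\sqrt{dT}+\mathrm{ray}_T)$ and $\widetilde O(\sqrt{dT}+d\cdot\mathrm{ray}_T)$. The gain over (1) can be polynomial: almost all finite classes have regret $\widetilde O(K+\sqrt T)$ (Corollary 1).

- **The worst-case rate up to constants** (Theorems 2 and 4). For all $2\le K\le N$ and all $T$, the minimax regret over classes of size at most $N$ is
$$
\Theta\Big(\min\big\{T,\ \sqrt{T\log N}+\Psi\big\}\Big),\qquad
\Psi=\begin{cases}N\log\dfrac{eKT}{N^2}, & N^2\le KT,\\[2mm] \sqrt{KT\,\dfrac{\log(N^2/T)}{\log K}}, & N^2\ge KT.\end{cases}\tag{2}
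$$
Thus $\sqrt{KT\log N}$ can always be improved by a factor of order $\sqrt{\log K}$. On the other hand, a logarithm next to $N$ is necessary: for $N=K=T^{2/3}$ the regret is $\Theta(N\log T)$.

- **The list star number is not the only barrier** (Theorem 5). We give a class of size $O(\sqrt{KT})$ whose list star numbers are all at most $2$, and whose regret is $\Omega(\sqrt{KT})$ even on i.i.d. data. This answers the first open problem of Erez et al. (2024) in the negative.

### 1.2 Overview of main ideas and techniques

The hard instance of Erez et al. (2024) has one default label, and the learner pays whenever it tests another label. Two changes make this obstruction general enough to characterize every class. First, the default becomes a *list* of $B$ labels, so that a test costs about $1/B$. Second, a hypothesis needs to be competitive only until some deadline, since the adversary can make all later rounds irrelevant. A *ray* is a set of predictions through which a hypothesis could overtake the list before its deadline. The learner has to test most rays.

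For the upper bound, we first use minimax duality to give the learner a prior over adversaries, as in Abernethy et al. (2009), Bubeck et al. (2015) and Filmus et al. (2024). The likely labels in each round then form a list. We explore these by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), scaled by the predicted reward. Related scalings appear in Foster and Krishnamurthy (2021) and Erez et al. (2026).

The main step concerns the labels outside the list. If there are few disjoint rays, then in hindsight a small set of predictions almost covers every competitive hypothesis. We find such a set online by multiplicative weights, in the spirit of online set cover (Alon et al., 2009).

For (2), we modify the regularizer of Bubeck et al. (2018) and Erez et al. (2024), replacing the log-barrier by the Bose–Einstein entropy. This function behaves like the log-barrier on large weights and like the negative entropy on small ones. It keeps the updates stable enough that uniform exploration can be reduced by a factor of order $\log K$.

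### 1.3 Open problems and future work

1. **Explicit algorithms.** The learner attaining (2) is explicit, but the learner of Theorem 1 comes from the minimax theorem. A direct construction would be useful.
2. **Dependence on the dimension.** Our class-dependent bounds differ by a factor $\widetilde O(d)$. We do not know the best possible factor.
3. **Weaker environments.** We do not characterize the i.i.d. regret of each class. Also, our lower bound for the second case of (2) uses an adaptive adversary, and we leave its oblivious version open.

### 1.4 Additional related work

**Bandit multiclass classification.** Daniely and Helbertal (2013) proved a regret bound of $\widetilde O(\sqrt{dKT})$. Raman et al. (2024) showed that the bandit Littlestone dimension decides whether sublinear regret is possible. Filmus et al. (2024) found the optimal realizable mistake bound $\Theta(K\log_KN)$ for $N$ experts, and (2) shows that the saving of $\log K$ persists for regret. For the PAC objective, Erez et al. (2026) give nearly optimal agnostic rates, and Hanneke et al. (2026) characterize the realizable case.

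**Contextual bandits.** For unrestricted rewards, EXP4 has regret $O(\sqrt{KT\log N})$ (Auer et al., 2002). The optimal rate for $N\ge 2K$ is $\Theta(\sqrt{KT\log(N/K)})$ (Kale, 2014; Chase et al., 2025). The lower bound of Chase et al. rewards about half of the actions in each round, so it does not apply here. We borrow their idea of changing the advice only when the learner explores.

**Combinatorial parameters.** The list star number extends the star number of Hanneke and Yang (2015). The deadlines in our definition resemble the passage from the star number to the policy eluder dimension (Foster et al., 2021). Theorem 5 adapts the threshold class, which is the standard example separating those two parameters.

## 2 Problem setup

**Bandit multiclass classification.** Let $|\mathcal Y|=K$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contain at least two functions. We take $\mathcal X$ countable to avoid measurability issues. In round $t$ the environment picks $(x_t,y_t)$ and reveals $x_t$. The learner predicts $a_t$ and observes $\mathbb I[a_t=y_t]$.

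We write $\mathcal H(x)=\{h(x):h\in\mathcal H\}$ and $k=\max_x|\mathcal H(x)|$. The Littlestone dimension $d$ equals the optimal deterministic mistake bound for realizable learning with full information (Daniely et al., 2015). Logarithms are natural unless a base is shown, and $O,\Omega,\Theta$ hide universal constants.

**Learning objective.** As in Erez et al. (2024), the regret is
$$\sup_{h\in\mathcal H}\mathbb E\sum_{t=1}^T\big(\mathbb I[h(x_t)=y_t]-\mathbb I[a_t=y_t]\big).$$
Its minimax value is $\mathcal R_T(\mathcal H)$.

**Types of environment.** The minimax value is taken over *adaptive* adversaries, which may use the whole past. An *oblivious* adversary ignores the learner's predictions. A *stochastic* one draws i.i.d. pairs.

**The ray number.** A *list sequence of width $B\in\mathbb N$* is a sequence $(x_t,L_t)$ with $L_t\subseteq\mathcal Y$ and $|L_t|\le B$, for which some *pivot* $h_0\in\mathcal H$ has $h_0(x_t)\in L_t$ for all $t$. Examples may repeat. A *cell* is a pair $(t,a)$ with $a\notin L_t$. The cells visited by $h$ up to time $\tau$ are
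$$O_\tau(h)=\{(t,h(x_t)):t\le\tau,\ h(x_t)\notin L_t\}.$$
A nonempty set $S$ of cells is a *ray*, with *witness* $(h,\tau)$, if $h\in\mathcal H$,
$$S\subseteq O_\tau(h)\qquad\text{and}\qquad |O_\tau(h)|\le B|S|.$$

**Definition.** The *ray number* $\mathrm{ray}_T(\mathcal H)$ is the largest integer $r$ such that, for some $B$, a list sequence of width $B$ and length at most $T$ has $rB$ pairwise disjoint rays, each of size at least $r$.

For comparison, the *$\kappa$-list star number* $\sigma_\kappa$ of Erez et al. (2024) is the largest size of a set of examples admitting a pivot $h_0\in\mathcal H$ with the following property. For each example in the set, there are $\kappa$ hypotheses that agree with $h_0$ on the rest of the set and give this example $\kappa$ distinct labels, all different from the pivot's.

**Lemma 1.** Let $r=\mathrm{ray}_T(\mathcal H)$ be attained at width $B$. Then:

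(a) $r^2B\le KT$.

(b) $r\le 2|\mathcal H|\log_2(2T)$.

(c) $r\ge\min\{\kappa n,\lfloor T/n\rfloor\}$ whenever $1\le n\le\sigma_\kappa$. In particular, $r\ge\min\{k-1,T\}\ge1$.

*Proof.* (a) There are at most $KT$ cells.

(b) A ray of size in $[g,2g)$ witnessed by $h$ lies among the first $2Bg$ cells visited by $h$. So $h$ witnesses at most $2B$ disjoint such rays. Sum over $h$ and over powers of two $g\le T$.

(c) Show each of $n$ examples of a star $\lfloor T/n\rfloor$ times, with $B=1$ and $L_t=\{h_0(x_t)\}$. Each of the $\kappa n$ hypotheses gives a ray, and these rays are disjoint. The last claim is the case $n=1$, $\kappa=k-1$. ∎

## 3 Main algorithms and upper bounds

We first give a learner that adapts to the class, and then an explicit learner that is optimal in the worst case.

### 3.1 Reduction to a known prior

A deterministic adversary chooses $(x_t,y_t)$ as a function of $a_1,\dots,a_{t-1}$. Let
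$$\mathrm{Reg}=\max_{h\in\mathcal H}\sum_{t=1}^T\big(\mathbb I[h(x_t)=y_t]-\mathbb I[a_t=y_t]\big).$$
The following standard fact is proved in Appendix A.2.

**Lemma 2.** Suppose that for every finitely supported prior over deterministic adversaries, some learner has $\mathbb E[\mathrm{Reg}]\le R$. Then a single learner has $\mathbb E[\mathrm{Reg}]\le R$ against every adversary. In particular, $\mathcal R_T(\mathcal H)\le R$.

We also use a finite set $\mathcal E$ of *experts*. An expert $\xi$ predicts a label $\xi_t\in\mathcal H(x_t)$ as a function of $x_1,\dots,x_t$. We require that on each sequence of $T$ examples, each $h\in\mathcal H$ agrees throughout with some expert.

For a finite class we may take $\mathcal E=\mathcal H$. We may also take $|\mathcal E|\le(kT+1)^d$ (Ben-David et al., 2009; Daniely et al., 2015). Indeed, the labels of $h$ are determined by the at most $d$ rounds in which an optimal full-information learner errs, together with the correct labels in those rounds. We use the smaller of the two sets. An expert is *consistent at $t$* if it agrees with some $h\in\mathcal H$ on rounds $1,\dots,t$.

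### 3.2 Algorithm for a given class

If $k>T$, then $\mathrm{ray}_T(\mathcal H)\ge T$ and there is nothing to prove. So assume $k\le T$. Fix any $h_0\in\mathcal H$ and set
$$\rho=\mathrm{ray}_T(\mathcal H)+1,\quad J=\lceil\log_2T\rceil+1,\quad \Lambda=\lceil\log(4|\mathcal E|J^2T)\rceil,\quad \gamma_0=\min\Big\{\frac1{4k},\sqrt{\frac\Lambda T}\Big\}.$$
Lemma 1(c) gives $k\le\rho$.

The following subroutine selects the cells to explore. It sees every example. On some rounds, called *active*, it also receives a list $L_t\ni h_0(x_t)$ of size at most $B$.

> **Cover$(B,g)$.** Give each expert weight $1/|\mathcal E|$. In each active round $t$:
>
> 1. Expert $\xi$ *requests* the cell $(t,\xi_t)$ if $\xi_t\notin L_t$, it is consistent at $t$, and it has made fewer than $Bg$ requests so far.
> 2. The *load* of a cell is the total current weight of the experts requesting it. *Mark* every cell of load at least $1/(\rho B)$.
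> 3. Multiply by $1+1/(2g)$ the weight of each expert that requested an unmarked cell.

Fix a prior. Let $\mathcal F_t$ be the learner's information just before its $t$-th prediction, including $x_t$.

> **Algorithm 1.** For each $b\in\{2^j:0\le j<J\}$ and $g\in\{2^j\rho:0\le j<J\}$, run a copy of Cover$(560\Lambda b,g)$, called copy $(b,g)$. In round $t$:
>
> 1. For $a\in\mathcal H(x_t)$ compute $\mu_t(a)=\mathbb P(y_t=a\mid\mathcal F_t)$. Let $m_t$ be the largest of these values, and let $\Delta_t(a)=m_t-\mu_t(a)$.
> 2. If $m_t\le1/k$, set $L_t=\mathcal H(x_t)$. No copy is active.
> 3. Otherwise set $L_t=\{a\in\mathcal H(x_t):\mu_t(a)\ge m_t/2\}\cup\{h_0(x_t)\}$. The *scale* of the round is the power of two $b$ with $1/b\le m_t<2/b$. Pass $L_t$ to all copies $(b,g)$ of this scale.
> 4. Give each $a\in L_t$ the mass $2\gamma_0+\dfrac{\mu_t(a)}{4+\Delta_t(a)/(2\gamma_0)}$.
> 5. If $(t,a)$ is marked by some copy $(b,g)$, give $a$ the mass $1/(4g)$, for the smallest such $g$.
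> 6. Add the remaining mass to a label with $\Delta_t(a)=0$. Draw $a_t$ from the resulting distribution $p_t$.

The algorithm is well defined. In step 3 we have $b\le2^{J-1}$ and $|L_t|\le2/m_t+1\le3b$. Steps 4 and 5 assign total mass at most $2\gamma_0k+1/4+k/(4\rho)\le1$.

**Theorem 1.** Let $T\ge2$, let $\mathcal H$ have Littlestone dimension $d<\infty$, and let $\Lambda_0=\min\{\log(|\mathcal H|T),\,d\log T\}$. Then
$$\mathcal R_T(\mathcal H)=O\Big(\sqrt{\Lambda_0T}+\mathrm{ray}_T(\mathcal H)\,\Lambda_0\log^2T\Big).$$

By Lemma 1(a,b), this recovers the upper bound in (1) up to logarithmic factors. For typical classes it gives more.

**Corollary 1.** Let $|\mathcal X|=m$, and let $\mathcal H$ consist of $N\ge2$ independent uniformly random functions. With probability at least $1-N^{-4K}$, for all $T\ge2$,
$$\mathcal R_T(\mathcal H)\le(K+\sqrt T)\cdot\mathrm{polylog}(NmT).$$

### 3.3 Algorithm for sparse contextual bandits

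Our second algorithm works in the sparse setting of Erez et al. (2024). There are $N$ policies $h_1,\dots,h_N$. Round $t$ has a reward vector $r_t\in[0,1]^K$ with $\|r_t\|_2^2\le s$, and the learner observes $r_t(a_t)$. Classification has $s=1$.

Given $\eta_0,\eta>0$ and $\lambda\ge1$, set $\varepsilon=\eta/\lambda$ and $\theta=4\eta e^\lambda$. Define $\Phi(p)=\sum_if(p_i)$, where $f(0)=0$ and
$$f'(u)=\frac1{\eta_0}\log u-\frac1\eta\log\Big(1+\frac\theta u\Big).\tag{3}$$

> **Algorithm 2.** If $K\varepsilon>1/2$, predict arbitrarily. Otherwise, in round $t$:
>
> 1. Let $p_t$ maximize $p\cdot\sum_{u<t}\hat r_u-\Phi(p)$ over the probability simplex in $\mathbb R^N$.
> 2. Let $q_t(a)=\sum_{i:h_i(x_t)=a}p_{t,i}$, and draw $a_t$ from $P_t(a)=(1-K\varepsilon)q_t(a)+\varepsilon$.
> 3. Set $\hat r_{t,i}=r_t(a_t)\,\mathbb I[h_i(x_t)=a_t]/P_t(a_t)$.

**Theorem 2.** Let $N\ge2$ and $1\le s\le K$. With suitable parameters, Algorithm 2 has regret $O(\sqrt{sT\log N}+\Psi_s)$, where
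$$\Psi_s=\begin{cases}N\log(eKT/N^2), & N^2\le KT,\\[1mm] \sqrt{KT\Big(1+\dfrac{\log(N^2/(KT))}{\log(eK/s)}\Big)}, & N^2\ge KT.\end{cases}$$

Since $\Psi_1\le\Psi$, this gives the upper bound in (2).

### 3.4 Regret analysis

We outline the proof of Theorem 1 here. Appendix A has complete proofs of all results in this section.

Both the learner and the comparator are measured against $\sum_tm_t$. Copy $(b,g)$ marks $O(\rho\Lambda bg)$ cells. Each receives mass $O(1/g)$ and has gap $O(1/b)$, so the copy costs the learner $O(\rho\Lambda)$.

The comparator can gain $O(\Lambda g)$ on the rounds assigned to this copy. However, for $g>\rho$ we assign rounds to the copy only after the comparator has left the list $\Omega(\Lambda bg)$ times. Each of those predictions has gap $\Omega(1/b)$, which cancels the gain.

## 4 Lower bounds

The next two theorems match the upper bounds of Section 3. The third rules out a bound in terms of list star numbers.

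**Theorem 3.** For every class $\mathcal H$ and every $T\ge1$, even against oblivious adversaries,
$$\mathcal R_T(\mathcal H)=\Omega\big(\min\{T,\sqrt{dT}\}+\mathrm{ray}_T(\mathcal H)\big).$$

**Theorem 4.** For all $2\le K\le N$ and $T\ge1$, some class with $K$ labels and at most $N$ hypotheses has $\mathcal R_T(\mathcal H)=\Omega(\min\{T,\sqrt{T\log N}+\Psi\})$.

**Theorem 5.** For all $14\le K\le T$, there is a class with $K$ labels and at most $2\sqrt{KT}$ hypotheses such that $\sigma_\kappa\le2$ for all $\kappa\ge1$, and every learner has regret $\Omega(\sqrt{KT})$ in some stochastic environment.

Since $\sigma_\kappa=0$ for $\kappa\ge K$, this class has $\max_\kappa\kappa\sigma_\kappa\le2K$. At $K=\sqrt T$, a bound with $\max_\kappa\kappa\sigma_\kappa$ in place of $|\mathcal H|$ would give $\widetilde O(\sqrt T)$, whereas the regret is $\Omega(T^{3/4})$.

The proofs are in Appendix B. In outline, we give each listed label probability $1/(4B)$. A learner that tests a constant fraction of $rB$ disjoint rays then pays $\Omega(r)$. A learner that neglects a ray loses $\Omega(r)$ when the labels on that ray become likely. The logarithm in the first case of (2) arises because one hypothesis supplies a ray for each of many geometrically spaced deadlines.

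## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

We use two lemmas, proved in Appendix A.2. The first holds for every input sequence.

**Lemma 3.** For integers $B\ge1$ and $g\ge\rho$, Cover$(B,g)$ marks at most $4\rho Bg$ cells in $T$ rounds. Each expert makes at most $3g\log(3|\mathcal E|)$ unmarked requests.

**Lemma 4.** Fix an expert $\xi$ and $\gamma>0$. Let $I$ be a random set of rounds such that $\{t\in I\}\in\mathcal F_t$, and $p_t(\xi_t)\ge2\gamma$ for $t\in I$. With probability at least $1-2e^{-\Lambda}$,
$$\sum_{t\in I}\big(\mathbb I[\xi_t=y_t]-\mu_t(\xi_t)\big)\le\frac{2\Lambda}\gamma+2\gamma\sum_{t\in I}\frac{\mu_t(\xi_t)}{p_t(\xi_t)}.$$

*Proof of Theorem 1.* By Lemma 2, it suffices to analyze Algorithm 1 under a fixed prior. Given $\mathcal F_t$, the prediction $a_t$ is independent of $y_t$. Hence
$$\mathbb E[\mathrm{Reg}]=\mathbb E\sum_{t}\sum_ap_t(a)\Delta_t(a)+\mathbb E\max_h\sum_t\big(\mathbb I[h(x_t)=y_t]-m_t\big).\tag{4}$$
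In a round of scale $b$, every $a\in\mathcal H(x_t)\setminus L_t$ satisfies
$$\mu_t(a)\le\Delta_t(a),\qquad \frac1{2b}\le\Delta_t(a)\le\frac2b.\tag{5}$$

*The cost of exploration.* We always have $\sum_{a\in L_t}\Delta_t(a)\le2$. In step 2, the sum is at most $km_t\le1$. In step 3, every listed label except possibly the pivot's has $\Delta_t(a)\le\mu_t(a)$.

The masses of step 4 therefore cost at most $4\gamma_0+2\gamma_0\sum_a\mu_t(a)\le6\gamma_0$ per round. By Lemma 3 and (5), the masses due to copy $(b,g)$ cost in total at most
$$4\rho(560\Lambda b)g\cdot\frac1{4g}\cdot\frac2b=1120\Lambda\rho.$$
So the first term of (4) is at most $6\gamma_0T+1120\Lambda\rho J^2$.

*The good event.* Fix an expert $\xi$. Consider the $n$-th round of scale $b$ in which $\xi_t\notin L_t$. Define its *level* as the smallest $g\in\{2^j\rho:0\le j<J\}$ with $n\le560\Lambda bg$. This exists because $2^{J-1}\ge T$. Apply Lemma 4 to the following sets:

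- the rounds with $\xi_t\in L_t$, using $\gamma=\gamma_0$;
- for each $(b,g)$, the rounds of scale $b$ and level $g$ in which copy $(b,g)$ marks $(t,\xi_t)$, using $\gamma=1/(16g)$.

Over all experts, these are at most $2|\mathcal E|J^2$ applications. All of them succeed with probability at least $1-1/T$, so failure contributes at most $1$ to (4). Assume they succeed. Fix $h$, and let $\xi$ agree with $h$ on the realized examples. This expert is consistent in every round.

*The comparator on the lists.* If $\xi_t\in L_t$, step 4 gives $2\gamma_0\mu_t(\xi_t)/p_t(\xi_t)\le8\gamma_0+\Delta_t(\xi_t)$. Since $m_t=\mu_t(\xi_t)+\Delta_t(\xi_t)$,
$$\sum_{t:\,\xi_t\in L_t}\big(\mathbb I[\xi_t=y_t]-m_t\big)\le\frac{2\Lambda}{\gamma_0}+8\gamma_0T.$$

*The comparator off the lists.* Let $U_{b,g}$ be the set of rounds of scale $b$ and level $g$. In each of them, $\xi$ makes a request to copy $(b,g)$.

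By Lemma 3, at most $3\Lambda g$ of these requests are unmarked. Each such round contributes at most $1-m_t\le1-\Delta_t(\xi_t)/2$. In the marked rounds $p_t(\xi_t)\ge1/(4g)=4\gamma$, so (5) gives $2\gamma\mu_t(\xi_t)/p_t(\xi_t)\le\Delta_t(\xi_t)/2$. Combining the two kinds of round,
$$\sum_{t\in U_{b,g}}\big(\mathbb I[\xi_t=y_t]-m_t\big)\le35\Lambda g-\frac12\sum_{t\in U_{b,g}}\Delta_t(\xi_t)\le35\Lambda g-\frac{|U_{b,g}|}{4b}.$$

Consider a scale $b$ with $n_b=\sum_g|U_{b,g}|>0$, and let $g_b$ be its largest occupied level. Summing over levels, this scale contributes at most $70\Lambda g_b-n_b/(4b)$. If $g_b>\rho$, then $n_b>280\Lambda bg_b$ by the definition of a level, and the contribution is negative. Otherwise it is at most $70\Lambda\rho$.

Altogether,
$$\mathbb E[\mathrm{Reg}]\le1+\frac{2\Lambda}{\gamma_0}+14\gamma_0T+70\Lambda\rho J+1120\Lambda\rho J^2=O\big(\sqrt{\Lambda T}+\Lambda\rho J^2\big),$$
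where we used $k\le\rho$. Finally, $\rho\le2\,\mathrm{ray}_T(\mathcal H)$, and $\Lambda=O(\Lambda_0)$ because $k\le T$. ∎

### A.2 Proofs of Lemmas 2–4

*Proof of Lemma 2.* A learner assigns a distribution over $\mathcal Y$ to each observable history. The set of learners is thus a product of simplices, and is compact. Against a fixed deterministic adversary, $\mathbb E[\mathrm{Reg}]$ is a polynomial in finitely many coordinates. So the constraint $\mathbb E[\mathrm{Reg}]\le R$ defines a closed set.

Any finite collection of deterministic adversaries defines a finite game with perfect recall. By the minimax theorem and Kuhn's theorem, one learner meets all of their constraints. By compactness, one learner meets every constraint. Randomized adversaries are mixtures of deterministic ones. ∎

*Proof of Lemma 3.* The active rounds form a list sequence of width $B$. Any $g$ requests of one expert form a ray. To see this, let $\tau$ be the time of the last of them, and let $h$ agree with the expert up to $\tau$. Then $O_\tau(h)$ is the set of the expert's requests up to $\tau$, so it has at most $Bg$ cells.

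Take a maximal disjoint family of such rays. It has fewer than $\rho B$ members, because $g\ge\rho>\mathrm{ray}_T(\mathcal H)$. Its union $\mathcal C$ has at most $\rho Bg$ cells. By maximality, each expert has fewer than $g$ requests outside $\mathcal C$.

Let $W$ be the final total weight. Weights never decrease, so the cells outside $\mathcal C$ have total load at most $gW$. The unmarked cells in $\mathcal C$ have total load at most $|\mathcal C|/(\rho B)\le g$. Therefore
$$W\le1+\frac{gW+g}{2g},$$
which gives $W\le3$. The number of marked cells is then at most $|\mathcal C|+\rho B\cdot gW\le4\rho Bg$.

An expert with $n$ unmarked requests satisfies $(1+1/(2g))^n\le3|\mathcal E|$. The second claim follows from $\log(1+1/(2g))\ge1/(3g)$. ∎

*Proof of Lemma 4.* Abbreviate $p_t=p_t(\xi_t)$ and $\mu_t=\mu_t(\xi_t)$. Let $Y_t=\mathbb I[\xi_t=y_t]$ and $Z_t=\mathbb I[a_t=\xi_t=y_t]$. For $t\in I$, let $\lambda_t=-\log(1-\gamma/p_t)$. We bound $\sum_{t\in I}\lambda_tZ_t$ in two different filtrations.

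First condition on the adversary and on the whole past, which determine $y_t$. For $t\in I$, the conditional mean of $e^{-\lambda_tZ_t}$ is $1-\gamma Y_t\le e^{-\gamma Y_t}$. Multiplying over rounds and applying Markov's inequality gives, with probability at least $1-e^{-\Lambda}$,
$$\gamma\sum_{t\in I}Y_t\le\sum_{t\in I}\lambda_tZ_t+\Lambda.$$

Next condition only on $\mathcal F_t$. For $t\in I$ we have $\gamma/p_t\le1/2$, so
$$\mathbb E[e^{\lambda_tZ_t}\mid\mathcal F_t]=1+\frac{\gamma\mu_t}{1-\gamma/p_t}\le\exp\big(\gamma\mu_t(1+2\gamma/p_t)\big).$$
The learner observes $Z_t$, so the same argument applies in its filtration. With probability at least $1-e^{-\Lambda}$,
$$\sum_{t\in I}\lambda_tZ_t\le\gamma\sum_{t\in I}\mu_t(1+2\gamma/p_t)+\Lambda.$$
Combine the two bounds and divide by $\gamma$. ∎

### A.3 Proof of Corollary 1

Let $\ell=\lceil4\log_2N\rceil+20$ and $Q=4(K+\lceil\log_2m\rceil)$. Call the class *good* if, for any $\ell$ distinct examples with lists of size at most $K/2$, fewer than $Q$ hypotheses leave these lists at most once. Since $N\ell2^{1-\ell}\le2^{-\ell/2}$, a union bound shows that the class fails to be good with probability at most
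$$(m2^K)^\ell(N\ell2^{1-\ell})^Q\le2^{-\ell Q/4}\le N^{-4K}.$$

Let the class be good, and let $r=\mathrm{ray}_T(\mathcal H)$ be attained at width $B$. If $B>K/2$, then $r\le\sqrt{2T}$ by Lemma 1(a). So assume $B\le K/2$.

Consider the rays of the packing with size in $[g,2g)$. Fix a witness $(h,\tau)$ for each and put $M=2Bg$, so that $|O_\tau(h)|\le M$. Call a round *early* if it is among the first $M$ appearances of its example. Let $t^*$ be the $(\ell M)$-th early round, or the last round of the sequence if there are fewer early rounds.

*Rays with $\tau\le t^*$.* Fix an example $x$ and a label $a$. A hypothesis that visits one cell $(t,a)$ with $x_t=x$ visits all such cells. So only the first $M$ of them can belong to our rays. Summing over $(x,a)$, the number of usable cells up to $t^*$ is at most $K$ times the number of early rounds up to $t^*$. There are thus at most $K\ell M/g=2K\ell B$ such rays.

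*Rays with $\tau>t^*$.* If any exist, there are exactly $\ell M$ early rounds up to $t^*$. Sort these by example and deal them cyclically into $M$ groups. Each group contains $\ell$ distinct examples.

Each witnessing hypothesis leaves the lists at most $M$ times on these rounds. It therefore leaves them at most once in at least half of the groups. By averaging, in some group at least half of the witnessing hypotheses leave the lists at most once. Goodness implies that there are fewer than $2Q$ witnessing hypotheses. Each witnesses at most $2B$ rays, as in Lemma 1(b).

Summing over powers of two $g\le T$, and including the case $B>K/2$,
$$\mathrm{ray}_T(\mathcal H)\le\sqrt{2T}+(2K\ell+4Q)\log_2(2T).$$
Now apply Theorem 1. ∎

### A.4 Proof of Theorem 2

Let $\phi(z)=\log(1+z)+z\log(1+1/z)$.

**Lemma 5.** The regret of Algorithm 2 is at most twice
$$\frac{\log N}{\eta_0}+\frac{\phi(N\theta)}\eta+sT(11\eta_0+\theta)+\frac{\eta KT}\lambda.\tag{6}$$

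*Proof of Theorem 2.* Take $\eta_0=\sqrt{\log N/(sT)}$. The terms of (6) involving $\eta_0$ are then $O(\sqrt{sT\log N})$.

If $N^2\le KT$, take $\lambda=1$ and $\eta=N/(KT)$. Then $\eta KT=N$ and $sT\theta\le4eN$. Also,
$$\phi(N\theta)/\eta\le4eN\big(1+\log(1+KT/N^2)\big)=O(\Psi_s).$$

If $N^2\ge KT$, write $\Psi_s=\sqrt{KT\ell}$, where $\ell\ge1$. Take $\lambda=1+\frac12\log(K/s)$ and $\eta=\lambda\sqrt{\ell/(KT)}$. Then $\eta KT/\lambda=\Psi_s$ and $\theta=4e\lambda\sqrt{\ell/(sT)}$. Since $\lambda\le\sqrt{K/s}$, we get $sT\theta\le4e\Psi_s$. Finally,
$$N\theta=4e\lambda\sqrt\ell\,\sqrt{K/s}\,(eK/s)^{(\ell-1)/2}.$$
Thus $\phi(N\theta)\le1+\log(1+N\theta)=O(\lambda\ell)$, and $\phi(N\theta)/\eta=O(\Psi_s)$. ∎

*Proof of Lemma 5.* If $K\varepsilon>1/2$, the last term of (6) exceeds $T/2$ and the claim is trivial. Assume $K\varepsilon\le1/2$.

The function $f'$ is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$, and the iterates have positive coordinates. Let $D_\Phi$ be the Bregman divergence of $\Phi$. For a vertex $p^*$ of the simplex, the standard follow-the-regularized-leader inequality (Lattimore and Szepesvári, 2020, Chapter 28) states that
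$$\sum_t\hat r_t\cdot(p^*-p_t)\le\Phi(p^*)-\Phi(p_1)+\sum_t\big[\hat r_t\cdot(p_{t+1}-p_t)-D_\Phi(p_{t+1},p_t)\big].\tag{7}$$
The estimates are unbiased, and uniform exploration costs at most $K\varepsilon$ per round. So the regret is at most $K\varepsilon T$ plus the expectation of the right side of (7).

*The penalty term.* The vector $p_1$ is uniform. The first summand of (3) contributes $\log N/\eta_0$ to $\Phi(p^*)-\Phi(p_1)$. The second contributes at most
$$\frac N\eta\int_0^{1/N}\log(1+\theta/u)\,du=\frac{\phi(N\theta)}\eta.$$

*Stability for a unit reward.* Fix a round and an action $a$, and write $P=P_t(a)$. For each $i$ with $h_i(x_t)=a$, write $p_i=p_{t,i}$ and define $\bar p_i$ by $f'(\bar p_i)=f'(p_i)+1/P$. Summing over these $i$, we have $\sum_ip_i\le2P$. We claim that
$$\sum_i(\bar p_i-p_i)\le11\eta_0+\theta.\tag{8}$$
Both summands of (3) are increasing, so each increases by at most $1/P$ between $p_i$ and $\bar p_i$. With $v=\eta/P\le\lambda$, this gives
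$$\log\frac{\bar p_i}{p_i}\le\frac{\eta_0}P,\qquad 1+\frac\theta{p_i}\le e^v\Big(1+\frac\theta{\bar p_i}\Big).$$
Since $e^v-1\le\eta e^\lambda/P\le\theta/(2p_i)$, the second inequality yields $\bar p_i\le2e^vp_i$.

If $P<\eta$, then $\sum_i\bar p_i\le4e^\lambda P\le\theta$. If $P\ge\eta$, then $v\le1$ and
$$\bar p_i-p_i\le\bar p_i\log(\bar p_i/p_i)\le2ep_i\eta_0/P,$$
which sums to at most $4e\eta_0$. This proves (8).

*Stability in general.* As a function of $p_{t+1}$ on the positive orthant, the bracket in (7) is maximized at the point $\tilde p$ with $f'(\tilde p_i)=f'(p_{t,i})+\hat r_{t,i}$. The bracket is therefore at most $\hat r_t\cdot(\tilde p-p_t)$.

Suppose $a_t=a$. The inverse of $f'$ is convex, so $\tilde p_i-p_i\le r_t(a)(\bar p_i-p_i)$ for the policies predicting $a$. By (8), the bracket is at most $r_t(a)^2(11\eta_0+\theta)/P_t(a)$. Its expectation over $a_t$ is at most $s(11\eta_0+\theta)$, which proves the lemma. ∎

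## Appendix B. Proofs for Section 4

We use one known lower bound, which holds even with full information and an oblivious adversary (Ben-David et al., 2009; Daniely et al., 2015):
$$\mathcal R_T(\mathcal H)=\Omega\big(\min\{T,\sqrt{dT}\}\big).\tag{9}$$
Call a round *neutral* if its label is drawn uniformly from $\mathcal Y$, independently of everything else. A neutral round contributes zero expected regret against every hypothesis.

### B.1 Proof of Theorem 3

Let $r=\mathrm{ray}_T(\mathcal H)$. Take a list sequence of width $B$ with $n=rB$ disjoint rays $S_1,\dots,S_n$ of size at least $r$, and with witnesses $(h_i,\tau_i)$. If $K<9B$, then $r\le3\sqrt T$ by Lemma 1(a), and (9) suffices. Assume $K\ge9B$. We show that the regret is at least $r/64$.

*The hard instances.* Every instance presents the examples of the list sequence, followed by neutral rounds up to time $T$. Labels are independent across rounds.

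In the instance $\mathcal I_0$, each label in $L_t$ has probability $\alpha=1/(4B)$. Each other label has probability
$$\beta_t=\frac{1-\alpha|L_t|}{K-|L_t|}\le\frac\alpha2.$$

The instance $\mathcal I_i$ differs from $\mathcal I_0$ in two ways. Whenever $(t,a)\in S_i$ and the drawn label lies outside $L_t$, it is replaced by $a$. Thus $a$ has probability at least $3/4$ in that round. In addition, all rounds after $\tau_i$ are neutral.

*Learners that explore often.* Let $M$ count the learner's off-list predictions along the list sequence under $\mathcal I_0$. Its regret against the pivot is at least $(\alpha/2)\mathbb E M$. If $\mathbb EM\ge n/8$, this is at least $r/64$.

*Learners that explore rarely.* Suppose $\mathbb EM<n/8$. Let $A_i$ be the following event under $\mathcal I_0$: for some $(t,a)\in S_i$, in round $t$ the learner either predicts $a$ or makes a correct off-list prediction.

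Each cell belongs to at most one ray. At most $K-|L_t|$ rays have a cell in round $t$. Hence
$$\sum_i\mathbb P(A_i)\le\mathbb EM+\sum_t(K-|L_t|)\,\beta_t\,\mathbb P(a_t\notin L_t)\le2\,\mathbb EM.\tag{10}$$
So $\mathbb P(A_i)\le1/4$ for some $i$.

Couple the runs on $\mathcal I_0$ and $\mathcal I_i$ by using the same drawn labels and the same learner randomness. Outside $A_i$, the predictions and feedback coincide through round $\tau_i$, and the learner predicts no cell of $S_i$. Under $\mathcal I_i$, it therefore predicts at most $|S_i|/4$ cells of $S_i$ in expectation. Every other prediction through round $\tau_i$ is correct with probability at most $\alpha$. So its expected reward through that round is at most $\alpha\tau_i+|S_i|/4$.

Over the same rounds, the expected reward of $h_i$ is at least
$$\alpha\big(\tau_i-|O_{\tau_i}(h_i)|\big)+\tfrac34|S_i|\ge\alpha\tau_i+\tfrac12|S_i|.$$
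The regret is at least $|S_i|/4\ge r/4$. Together with (9), this proves the theorem. ∎

### B.2 Proof of Theorem 4

Let $K'=K-1$, and use the labels $\{0\}\cup[K']$. For integers $C,D\ge1$, define a class $\mathcal H_{C,D}$ on $[C]\times[D]$. It contains $h_0\equiv0$ and, for each $i\in[C]$ and $v\in[K']^D$, the hypothesis
$$h_{i,v}(i',j)=\begin{cases}v_j,&i'=i,\\0,&i'\ne i.\end{cases}$$
Its size is $1+C(K')^D\le CK^D$. The case $D=1$ is the class of Erez et al. (2024).

**Lemma 6.** If $K\ge7$ and $C\le T$, then $\mathcal R_T(\mathcal H_{C,D})=\Omega(\min\{T/C,\,CDK\})$.

*Proof of Theorem 4.* The class of all binary functions on $\lfloor\log_2N\rfloor$ examples has regret $\Omega(\min\{T,\sqrt{T\log N}\})$ by (9). It remains to obtain $\Omega(\min\{T,\Psi\})$.

*The case $N^2\le KT$.* Here $N\le T$. Put $z=KT/N^2\ge1$ and $C=\lfloor(N-1)/K'\rfloor$. The class $\mathcal H_{C,1}$ has size at most $N$, and $CK'\ge N/4$. Show each example $m=\lfloor T/C\rfloor\ge Nz/4$ times, with lists $\{0\}$ and width $B=2$.

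Let $r=\lfloor N\log(ez)/16\rfloor$. If $r=0$, then $\Psi<16$ and (9) suffices. Otherwise,
$$m/r\ge4z/\log(ez)\ge2\sqrt z.$$
Each hypothesis other than $h_0$ visits $m$ cells, and no cell is visited by two hypotheses. Split these $m$ cells, in time order, into as many complete blocks of sizes $r,r,2r,4r,\dots$ as possible. Each block makes up at least half of the cells visited up to its end, so it is a ray.

Each hypothesis gives $1+\lfloor\log_2(m/r)\rfloor\ge\frac12\log(ez)$ blocks. In total there are at least $N\log(ez)/8\ge2r$ disjoint rays. Thus $\mathrm{ray}_T(\mathcal H_{C,1})\ge r=\Omega(\Psi)$, and Theorem 3 applies.

*The case $N^2\ge KT$.* If $K\le6$, then $\Psi=O(\sqrt{T\log N})$ and we are done. Otherwise, let $\ell=\log_K(N^2/T)\ge1$ and $D=\lfloor(\ell+1)/2\rfloor\ge\ell/4$. Then $K^D\le N\sqrt{K/T}$.

If $T\ge KD$, take $C=\lfloor\sqrt{T/(KD)}\rfloor$. Then $CK^D\le N$, and Lemma 6 gives $\Omega(\sqrt{KTD})=\Omega(\Psi)$.

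If $T<KD$, use $\mathcal H_{1,D'}$ with $D'=\max\{1,\lfloor T/K\rfloor\}$. Its size is at most $K\le N$ when $T<K$, and at most $K^D\le N$ when $T\ge K$. Lemma 6 gives $\Omega(T)$. ∎

*Proof of Lemma 6.* The adversary draws $V_1,\dots,V_C$ independently and uniformly from $[K']^D$. It runs $C$ phases of $G=\lfloor T/C\rfloor$ rounds each. Any remaining rounds are neutral.

Phase $i$ passes through at most $D$ stages. In stage $j$, the example is $(i,j)$. The label is $0$ with probability $1/3$ and $V_{i,j}$ with probability $2/3$. The stage *finishes* when the learner makes a correct nonzero prediction, or makes its $q$-th nonzero prediction of the stage, where $q=\lfloor K'/4\rfloor\ge K'/8$. If all $D$ stages finish, the phase is *complete*, and its remaining rounds are neutral.

Given the learner's observations, $V_{i,j}$ is uniform at the start of its stage. Predicting $0$ reveals nothing about it. A failed nonzero prediction multiplies the likelihood of the predicted value by $1/3$ and leaves the other likelihoods unchanged. So during the stage, every value has posterior probability at most $1/(K'-q)\le4/(3K')$. A nonzero prediction is thus correct with probability at most $1/K'\le1/6$.

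Let $M_i$ count the nonzero predictions made during the stages of phase $i$. Averaged over $V$, the regret against $h_0$ is at least $\frac16\sum_i\mathbb EM_i$, and in particular it is nonnegative. If $\mathbb EM_i\ge K'D/18$ for every $i$, this regret is at least $CK'D/108$.

Otherwise, fix $i$ with $\mathbb EM_i<K'D/18$. The expected number of finished stages in phase $i$ is at most
$$\Big(\frac1{K'}+\frac1q\Big)\mathbb EM_i\le\frac9{K'}\,\mathbb EM_i<\frac D2.$$
So the phase is incomplete with probability at least $1/2$, and its stages occupy at least $G/2$ rounds in expectation. In each such round, $h_{i,V_i}$ gains $1/3$ over $h_0$ in expectation. In all other rounds their expected rewards are equal. Hence the regret against $h_{i,V_i}$, averaged over $V$, is at least $G/6$.

In either case, some fixed value of $V$ gives an adversary and a fixed comparator attaining the bound. ∎

### B.3 Proof of Theorem 5

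Let $K'=K-2\ge12$ and $C=\lceil\sqrt{T/K}\rceil$. Use the examples $[C]$ and the labels $\{-,+\}\cup[K']$. The class contains $h_0\equiv-$ and, for $i\in[C]$ and $j\in[K']$,
$$h_{i,j}(x)=\begin{cases}-,&x<i,\\ j,&x=i,\\ +,&x>i.\end{cases}$$
Its size is at most $CK\le2\sqrt{KT}$.

*The list star numbers.* Call $i$ the threshold of $h_{i,j}$, and give $h_0$ the threshold $C+1$. Two distinct hypotheses disagree exactly on the examples in the closed interval between their thresholds.

Fix a pivot with threshold $i_0$. Among any three examples, two lie weakly on the same side of $i_0$. A hypothesis that disagrees with the pivot on the farther of these also disagrees on the nearer. So no star has three examples.

*The regret.* Draw the examples i.i.d. and uniformly. In $\mathcal I_0$, each of $-$ and $+$ has probability $1/8$, and each label in $[K']$ has probability $3/(4K')\le1/16$. In $\mathcal I_{i,j}$, a label from $[K']$ is replaced by $j$ whenever the example is $i$. All these instances are stochastic.

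Let $M$ count the learner's predictions in $[K']$ under $\mathcal I_0$. If $\mathbb EM\ge CK'/8$, the regret against $h_0$ is at least $CK'/128$.

Otherwise, let $A_{i,j}$ be the event under $\mathcal I_0$ that, in some round with example $i$, the learner predicts $j$ or correctly predicts a label in $[K']$. As in (10), $\sum_{i,j}\mathbb P(A_{i,j})\le2\,\mathbb EM$. So $\mathbb P(A_{i,j})\le1/4$ for some pair $(i,j)$.

By the coupling of Appendix B.1, under $\mathcal I_{i,j}$ the learner ever predicts $j$ on example $i$ with probability at most $1/4$. After the first such prediction, example $i$ appears at most $T/C$ more times in expectation. The expected number of such predictions is therefore at most $\frac14(1+T/C)\le T/(2C)$.

In every other round with example $i$, the learner loses at least $3/4-1/8=5/8$ in expectation to $h_{i,j}$. It gains in no round, because $h_{i,j}$ always predicts a most likely label. So its regret is at least $5T/(16C)$.

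Both $CK'/128$ and $5T/(16C)$ are $\Omega(\sqrt{KT})$. ∎
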